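# Debiased Machine Learning beyond the Product Rate: A Finite Sample Theorem and a Sharp Bias Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Newey and Singh proved a finite sample Gaussian approximation for debiased machine learning whose remainder is the product of two mean square errors. We improve it for global and local functionals of regressions. A meta algorithm refits each black box learner on $J$ disjoint blocks and corrects the average along the directions in which refits disagree. The product of squared biases remains in the bound, while every product involving a variance shrinks by a factor of up to $J$. Suppose the learners are bounded and have bias of order $k^{-\beta}$ when trained on $k$ observations. The product rate then requires $\beta>1/2$, even after averaging. Our confidence interval is valid, and asymptotically as short as the oracle interval, whenever $\beta>(\sqrt3-1)/2\approx0.366$. Below this threshold no estimator is uniformly $n^{1/2}$ consistent, and our estimator attains the minimax rate $n^{-\beta(4+3\beta)/\{2(1+\beta)^2\}}$ up to logarithms.

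## 1 Introduction

This paper aims to enlarge the set of machine learning algorithms from which an analyst can obtain a confidence interval for a functional, such as an average or heterogeneous treatment effect. Our starting point is Theorem 5.1 of Chernozhukov, Newey and Singh [1]. It takes black box estimators of a regression $\gamma_0$ and a Riesz representer $\alpha_0$, with mean square errors $\mathcal R_\gamma$ and $\mathcal R_\alpha$. It delivers Gaussian approximation when $n\mathcal R_\gamma\mathcal R_\alpha$ is small relative to the oracle variance. For a global functional and equally accurate learners, the root mean square errors must therefore be $o(n^{-1/4})$.

Our conceptual contribution is to separate the two parts of a mean square error without opening the black box. Bias recurs in every fit. Variance can be seen by fitting again, since the difference between two independent fits is a direction in which the learner errs. We show that $J$ such directions reduce the worst case variance of every fixed linear summary of the learner by a factor of order $J$, beyond the factor $J$ gained by averaging. The argument uses no smoothness, sparsity, stability or entropy condition.

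Our statistical contributions are (i) a finite sample Gaussian approximation that recovers the form of the regression bound of [1] at $J=1$ and can be polynomially smaller for larger $J$; (ii) valid inference from learners whose root mean square error, even after optimal averaging, is only $n^{-0.212}$; and (iii) a lower bound showing that the resulting exponent cannot be improved by any use of the learners. We do not improve the part of [1] that concerns instrumental variable regression.

## 2 Related work

Debiased machine learning combines a doubly robust score with sample splitting [2]. The finite sample theory of [1] has been extended to many parameters [3], and coverage bounds are available for randomized trials [4]. The product rate is optimal when the analyst knows only a pair of fits and their error radii [5, 6]. We use more information, namely the ability to refit and a bound on bias.

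The closest idea is double cross fitting, which trains undersmoothed nuisances on independent samples [7, 8]. McClean et al. [9] give an expansion for generic learners in which the product of biases appears. Its remainder depends on the covariance between predictions at two independent points, which they control for specific linear smoothers. We adopt double cross fitting but need no covariance condition. Without one, double cross fitting alone does not beat the product rate; see Appendix A.

Recent work improves on the product rate given a hypothesis class with a known critical radius [10, 11, 12]. For example, Gu [11] obtains the product of approximation errors plus the squared critical radius in the partially linear model. Our learners need not come with a hypothesis class, and neither result implies the other.

Correcting a second order remainder along a dictionary goes back to higher order influence functions [13]. Chernozhukov and Shi [14] learn the dictionary from residuals, and their gain depends on how much of the error it captures. For a dictionary of refits, we prove how much is captured, whatever the learner.

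We borrow several tools. Updating along the covariance of an ensemble is the idea of the ensemble Kalman filter [15]. Our update is averaged stochastic gradient descent for least squares [16]. Proposition B.2 adapts an exchangeability argument used for ridge regression [17]. The lower bound compares two mixtures in the missing data model, following [18].

## 3 Framework and examples

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,W)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L_2$ under the law of $W$. Let $\Gamma$ be a linear space of square integrable functions. The regression, or projection, $\gamma_0\in\Gamma$ satisfies $E[h(W)\{Y-\gamma_0(W)\}]=0$ for all $h\in\Gamma$. The target is $\theta_0=E\{m(W,\gamma_0)\}$.

**Assumption 3.1 (Linearity, continuity and boundedness).** The map $h\mapsto m(w,h)$ is linear, and $E\{m(W,h)^2\}\le\bar Q\|h\|^2$ on $\Gamma$. Let $\alpha_0$ be the minimal Riesz representer, the element of the closure of $\Gamma$ with $E\{m(W,h)\}=\langle\alpha_0,h\rangle$ on $\Gamma$. Assume $\|\alpha_0\|_\infty\le\bar\alpha$ and $E[\{Y-\gamma_0(W)\}^2\mid W]\le\bar\sigma^2$.

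These are the conditions of [1] with continuity exponent $q=1$. On a linear space, rescaling $h$ shows that any other exponent forces $m$ to vanish.

**Example 3.1 (Mean potential outcome).** Let $W=(D,X)$ with binary $D$ and propensity score $\pi_0(X)$ bounded away from zero. Take $\Gamma=\mathbb L_2$ and $m(w,h)=h(1,x)$. Then $\alpha_0(W)=D/\pi_0(X)$.

**Example 3.2 (Local functional).** Multiplying $m$ by a kernel weight in one covariate, with bandwidth $h$, gives a functional $\theta_0^h$ that approximates a local quantity $\theta_0^{\lim}$, such as a heterogeneous treatment effect. Here $\bar Q$ and $\bar\alpha$ grow as the bandwidth shrinks, so we track them explicitly.

To treat both nuisances at once, let $\phi$ stand for $\gamma$ or $\alpha$, and set
$$
r_\gamma(O,h)=Yh(W),\quad r_\alpha(O,h)=m(W,h),\quad \tau_\gamma=\bar\sigma,\quad \tau_\alpha=\bar Q^{1/2}+\bar\alpha .
$$
For all $h\in\Gamma$,
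$$
E\{r_\phi(O,h)-\phi_0(W)h(W)\}=0,\qquad E[\{r_\phi(O,h)-\phi_0(W)h(W)\}^2]\le\tau_\phi^2\|h\|^2. \tag{1}
$$

**Definition 3.1 (Learner).** A learner for $\phi_0$ is a measurable, possibly randomized, map from $k$ observations to a fit $f\in\Gamma$ with $E\|f\|^2<\infty$. Its squared bias is $\mathcal B_\phi=\|Ef-\phi_0\|^2$. Its covariance operator is $\Sigma_\phi$, and its variance is $\mathcal V_\phi=\operatorname{tr}\Sigma_\phi$. We denote by $d_\phi\in(0,\infty]$ a known number such that any two fits satisfy $\sup_w|f(w)-f'(w)|\le d_\phi$.

The value $d_\phi=\infty$ is allowed, so this definition does not require boundedness.

## 4 Algorithm

Assume $n=12N$ for an integer $N$. For each nuisance, choose an integer $1\le J_\phi\le N^{1/2}$ and use the training size $k_\phi=\lfloor N/J_\phi\rfloor$. The quantities in Definition 3.1 refer to this size.

**Algorithm 4.1 (Refinement by refits).** Given $4N$ observations and a learner for $\phi_0$, write $J=J_\phi$.

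1. Fit $f_1,\dots,f_{3J}$ independently on disjoint blocks of size $k_\phi$ among the first $3N$ observations.
2. Set $\phi^{(0)}=J^{-1}\sum_{j=1}^Jf_j$ and $z_j=(f_{J+j}-f_{2J+j})/(2d_\phi)$ for $j=1,\dots,J$. If $d_\phi=\infty$, set $z_j=0$.
3. Relabel the last $N$ observations as $O_1,\dots,O_N$. For $t=1,\dots,N-1$, set
$$
\phi^{(t)}=\phi^{(t-1)}+\frac1N\sum_{j=1}^J\{r_\phi(O_t,z_j)-\phi^{(t-1)}(W_t)z_j(W_t)\}\,z_j .
$$
4. Return $\tilde\phi=N^{-1}\sum_{t=0}^{N-1}\phi^{(t)}$.

The refinement makes one pass over the data. It inverts no matrix and estimates no density.

**Algorithm 4.2 (Debiased machine learning with refined learners).** Split the sample into three folds $I_1,I_2,I_3$ of size $4N$, indexed modulo three.

1. For each $\ell$, apply Algorithm 4.1 to obtain $\tilde\gamma_\ell$ from $I_{\ell+1}$ and $\tilde\alpha_\ell$ from $I_{\ell+2}$.
2. For $i\in I_\ell$, compute the score $m(W_i,\tilde\gamma_\ell)+\tilde\alpha_\ell(W_i)\{Y_i-\tilde\gamma_\ell(W_i)\}$. Let $\hat\theta$ and $\hat\sigma^2$ be the empirical mean and variance of the $n$ scores.
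3. Report $\hat\theta\pm c_a\hat\sigma n^{-1/2}$, where $c_a=\Phi^{-1}(1-a/2)$ and $\Phi$ is the standard Gaussian distribution function.

## 5 Validity of confidence interval

Let $\psi_0=m(W,\gamma_0)+\alpha_0(W)\{Y-\gamma_0(W)\}-\theta_0$, with moments $\sigma^2=E\psi_0^2>0$, $\kappa^3=E|\psi_0|^3$ and $\zeta^4=E\psi_0^4$. The oracle estimator is $\bar\theta=\theta_0+n^{-1}\sum_i\psi_0(O_i)$. The letter $C$ denotes a universal constant that may change between displays.

**Definition 5.1 (Total and directional errors).** For $\phi\in\{\gamma,\alpha\}$, let
$$
\mathcal R_\phi=\mathcal B_\phi+\frac{\mathcal V_\phi}{J_\phi},\qquad
\mathcal T_\phi=\mathcal R_\phi+\frac{\tau_\phi^2J_\phi}{N},\qquad
\mathcal D_\phi=\left(\frac{\|\Sigma_\phi\|_{\rm op}}{J_\phi}\wedge\frac{d_\phi^2}{J_\phi^2}\right)+\frac{\tau_\phi^2+J_\phi\mathcal R_\phi}{N}.
$$

Here $\mathcal R_\phi$ is the mean square error of the plain average $\phi^{(0)}$. After refinement, $\mathcal T_\phi$ controls the mean square error and $\mathcal D_\phi$ controls the random error in any one direction. These quantities are expectations over the training data, whereas the errors in [1] are conditional on it.

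**Theorem 5.1 (Finite sample Gaussian approximation).** Suppose Assumption 3.1 holds and every fit of the learner for $\alpha_0$ is bounded by $\bar\alpha'$. Define
$$
\Omega=\{\tau_\alpha^2+(\bar\alpha')^2+J_\alpha\mathcal R_\alpha\}\mathcal T_\gamma+\bar\sigma^2\mathcal T_\alpha,
$$
$$
\Lambda=\mathcal B_\gamma\mathcal B_\alpha+\mathcal D_\gamma\mathcal B_\alpha+\mathcal B_\gamma\mathcal D_\alpha+(\mathcal D_\gamma\mathcal T_\alpha\wedge\mathcal T_\gamma\mathcal D_\alpha).
$$
Then $nE\{(\hat\theta-\bar\theta)^2\}\le C(\Omega+n\Lambda)$. For every $\epsilon\in(0,1)$,
$$
\sup_{z\in\mathbb R}\left|\operatorname{pr}\left\{\frac{n^{1/2}}\sigma(\hat\theta-\theta_0)\le z\right\}-\Phi(z)\right|
\le0.4748\Big(\frac\kappa\sigma\Big)^3n^{-1/2}+\frac\Delta{(2\pi)^{1/2}}+\epsilon,
\qquad
\Delta=\frac{C(\Omega+n\Lambda)^{1/2}}{\epsilon^{1/2}\sigma}.
$$
For a local functional, the Gaussian approximation also holds with $\theta_0^{\lim}$ in place of $\theta_0$ and $\Delta+\Delta_h$ in place of $\Delta$, where $\Delta_h=n^{1/2}\sigma^{-1}|\theta_0^h-\theta_0^{\lim}|$.

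We compare the theorem with [1] in two cases. First take $J_\gamma=J_\alpha=1$. Since $\mathcal D_\phi\le2\mathcal T_\phi$ and $\mathcal R_\alpha\le(\bar\alpha+\bar\alpha')^2$,
$$
\Omega+n\Lambda\le C\left\{(\bar Q^{1/2}+\bar\alpha+\bar\alpha')^2(\mathcal R_\gamma+\bar\sigma^2/n)+\bar\sigma^2\mathcal R_\alpha+n\mathcal R_\gamma\mathcal R_\alpha\right\}.
$$
These are the terms of the regression bound in [1], apart from the parametric term $\bar\sigma^2/n$ and a constant factor in the training size.

Next take $J_\gamma=J_\alpha=J$, and suppose $d_\phi^2+\tau_\phi^2\lesssim\mathcal V_\phi$. This holds for a global functional and bounded learners whose variance does not vanish. Then $\mathcal T_\phi\lesssim\mathcal R_\phi$ and $\mathcal D_\phi\lesssim\mathcal R_\phi/J$, so
$$
n\mathcal R_\gamma\mathcal R_\alpha\quad\text{is replaced by}\quad n\mathcal B_\gamma\mathcal B_\alpha+\frac{n\mathcal R_\gamma\mathcal R_\alpha}{J}.
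$$

The usual standard error remains valid.

**Theorem 5.2 (Variance estimation).** Under the conditions of Theorem 5.1,
$$
E|\hat\sigma/\sigma-1|\le C\,\Omega^{1/2}/\sigma+(\zeta/\sigma)^2n^{-1/2}+n^{-1}.
$$

**Corollary 5.1 (Confidence interval).** Suppose also that $\{(\kappa/\sigma)^3+(\zeta/\sigma)^2\}n^{-1/2}\to0$ and $(\Omega+n\Lambda)/\sigma^2\to0$. Then the interval in Algorithm 4.2 covers $\theta_0$ with probability tending to $1-a$. For a local functional with $\Delta_h\to0$, the same holds for $\theta_0^{\lim}$.

We now ask how much bias a bounded learner may have if nothing else is known about it. For $\beta\in(0,1/2]$, define
$$
x=\frac1{1+\beta},\qquad y=\frac{2+\beta}{2(1+\beta)^2},\qquad \rho=\frac{\beta(4+3\beta)}{2(1+\beta)^2}.
$$
Direct calculation gives
$$
\frac12\le\frac1{1+2\beta}<y<x<1,\qquad 1-x=\beta x,\qquad \rho=\beta(x+y)=(1-y)+\frac{1-x}2. \tag{2}
$$
Moreover, $\rho>1/2$ exactly when $2\beta^2+2\beta>1$, that is, when
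$$
\beta>\beta_*=(\sqrt3-1)/2 .
$$

**Corollary 5.2 (Inference from a bias rate).** Suppose Assumption 3.1 holds with $\bar Q,\bar\alpha,\bar\sigma,\zeta$ bounded. Suppose both learners are bounded by a known constant and have $\mathcal B_\phi\lesssim k^{-2\beta}$ at every training size $k$, where $\beta\in(0,1/2]$.

1. With $J_\gamma=\lfloor N^{1-x}\rfloor$ and $J_\alpha=\lfloor N^{1-y}\rfloor$,
$$
E\{(\hat\theta-\theta_0)^2\}\lesssim n^{-1}+n^{-2\rho}.
$$
The constant depends only on $\beta$ and the assumed bounds.
2. If also $\beta>\beta_*$ and $\sigma$ is bounded away from zero, then $\hat\theta=\bar\theta+o_p(n^{-1/2})$, $\hat\sigma/\sigma\to1$ in probability, and coverage tends to $1-a$.
3. Part 2 also holds with $J_\gamma=\lfloor N^{2-\sqrt3}\rfloor$ and $J_\alpha=\lfloor(N^{\beta_*}\log N)\wedge N^{1/2}\rfloor$, which do not depend on $\beta$.

Averaging such learners guarantees root mean square error $n^{-\beta/(1+2\beta)}$, so the product rate requires $\beta>1/2$. At $\beta_*$, this error is about $n^{-0.2113}$. Note that the two learners receive different training sizes, although the assumptions on them are identical.

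Our last result shows that $\rho$ and $\beta_*$ are sharp. Consider Example 3.1. Let $\mathcal A$ be a pair of learners, defined at every training size, whose fits are bounded by $3$. Let $\mathcal P(\beta,\mathcal A)$ be the set of distributions for which $|Y|\le1$, $1/4\le\pi_0\le3/4$, and both learners have $\mathcal B_\phi\le k^{-2\beta}$ for every $k\ge1$. Part 1 of Corollary 5.2 holds uniformly over covariate spaces, over $\mathcal A$, and over $\mathcal P(\beta,\mathcal A)$.

**Theorem 5.3 (Sharpness).** Fix $\beta\in(0,1/2]$. For each large $n$, there are a Euclidean covariate space and a pair of learners $\mathcal A_n$ as above such that
$$
\inf_{\check\theta}\ \sup_{P\in\mathcal P(\beta,\mathcal A_n)}\operatorname{pr}_P\left\{|\check\theta-\theta_0|\ge\frac{n^{-\rho}}{4(\log n)^6}\right\}\ge\frac12-o(1).
$$
The infimum is over all estimators based on $n$ observations. In particular, uniform $n^{1/2}$ consistency is impossible when $\beta<\beta_*$.

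The estimator in Theorem 5.3 may know the code of the learners. It may call them any number of times, at any training sizes, on overlapping or synthetic samples. Hence no form of bagging, bootstrapping or extrapolation across training sizes improves the exponent.

## A Discussion

Averaging and double cross fitting do not suffice for Corollary 5.2. Let $h\in\Gamma$ be bounded with $\|h\|=1$, and let each learner return $\phi_0+(k^{-\beta}+s)h$, where $s$ is a random sign. Average $J_\phi$ fits from disjoint blocks, using independent samples for the two nuisances. The second order remainder is the inner product of the two errors. Its second moment is
$$
(k_\gamma^{-2\beta}+J_\gamma^{-1})(k_\alpha^{-2\beta}+J_\alpha^{-1})\gtrsim n^{-4\beta/(1+2\beta)}
$$
for all choices with $k_\phi J_\phi\le n$. This is not $o(n^{-1})$ when $\beta\le1/2$.

Nor does the refinement work by producing an estimator with error $o(n^{-1/4})$. Consider a regression that is Hölder of order $\beta<1/2$ on $[0,1]$, with uniform design and bounded outcomes. The nearest neighbor rule is bounded and has bias $O(k^{-\beta})$, yet the minimax root mean square error is of order $n^{-\beta/(1+2\beta)}$ [19].

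Special structure can lower the threshold further. For Hölder classes it is $1/4$ [13, 18]. Theorem 5.1 benefits from such structure through the term $\|\Sigma_\phi\|_{\rm op}$, and Theorem 5.3 shows that a bias rate alone does not supply it. We leave open the logarithmic factor in Theorem 5.3 and the possibility of Gaussian approximation at $\beta=\beta_*$.

## B Proof of main result

### B.1 Error recursion

In Sections B.1 to B.3, fix one nuisance and drop its subscript. Write $(z\otimes z)h=\langle z,h\rangle z$ and define
$$
S=\frac1N\sum_{j=1}^Jz_j\otimes z_j,\qquad A=I-S,\qquad G_t=\sum_{i=0}^{t-1}A^i,\qquad F=\frac{G_N}N,\qquad \delta=\frac J{4N}\le\frac14 .
$$
Since $|z_j|\le1/2$, we have $\operatorname{tr}S\le\delta$. Thus $A$ and $F$ are positive semidefinite contractions. For each $h\in\mathbb L_2$, the function $Sh$ lies in $\Gamma$, and Cauchy–Schwarz gives $\|Sh\|_\infty^2\le\delta\langle h,Sh\rangle$. Because $SG_t=I-A^t$ and $\|G_t\|_{\rm op}\le N$ for $t\le N$,
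$$
\|SG_th\|\le\|h\|,\qquad \|SG_th\|_\infty^2\le\delta\langle G_th,SG_th\rangle\le\frac J4\|h\|^2. \tag{3}
$$
Let $(s_i,e_i)$ be the orthonormal eigenpairs of $S$ with $s_i>0$, taking the versions $e_i=Se_i/s_i\in\Gamma$. Expanding each $z_j$ in this basis gives, for almost every $w$,
$$
\sum_is_ie_i(w)^2=\frac1N\sum_jz_j(w)^2\le\delta. \tag{4}
$$

Let $u_t=\phi^{(t)}-\phi_0$. Let $E_t$ denote expectation given all refits and the first $t$ observations of the pass. For $h$ in the span of the $z_j$, set
$$
\xi_t(h)=r(O_t,h)-\phi^{(t-1)}(W_t)h(W_t)+\langle u_{t-1},h\rangle .
$$
This is linear in $h$. By (1),
$$
E_{t-1}\xi_t(h)=0,\qquad E_{t-1}\{\xi_t(h)^2\}\le2\tau^2\|h\|^2+2\|u_{t-1}h\|^2. \tag{5}
$$
The update in Algorithm 4.1 reads
$$
u_t=Au_{t-1}+\varepsilon_t,\qquad \varepsilon_t=\frac1N\sum_j\xi_t(z_j)z_j,\qquad \langle\varepsilon_t,h\rangle=\xi_t(Sh).
$$
All second moments are finite by induction. Solving the recursion and averaging,
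$$
\tilde\phi-\phi_0=Fu_0+\nu,\qquad \nu=\frac1N\sum_{t=1}^{N-1}G_{N-t}\varepsilon_t. \tag{6}
$$

### B.2 Noise from the pass

**Proposition B.1 (Noise bounds).** For every fixed $h\in\mathbb L_2$ and almost every $w$,
$$
E\|\tilde\phi-\phi_0\|^2\le2\mathcal T,\qquad
E\langle\nu,h\rangle^2\le\frac{3\tau^2+J\mathcal R}{N}\|h\|^2,\qquad
E[\{\tilde\phi(w)-\phi^{(0)}(w)\}^2]\le3(J\mathcal R+\tau^2).
$$

*Proof.* We repeatedly use $J\mathcal T\le J\mathcal R+\tau^2$, which follows from $J^2\le N$.

1. *Mean square error.* By martingale orthogonality,
$$
E_0\|u_t\|^2=\|A^tu_0\|^2+\sum_{l=1}^tE_0\|A^{t-l}\varepsilon_l\|^2 .
$$
Since $\sum_{j\ge0}(1-s)^{2j}s^2\le s$ on $[0,1]$, (4) and (5) give
$$
\sum_{j\ge0}E_0\|A^j\varepsilon_l\|^2\le\sum_is_iE_0\{\xi_l(e_i)^2\}\le2\tau^2\delta+2\delta E_0\|u_{l-1}\|^2 .
$$
Let $U=N^{-1}\sum_{t=0}^{N-1}E\|u_t\|^2$. Averaging over $t$ and using $E\|u_0\|^2=\mathcal R$, we obtain $U\le\mathcal R+2\tau^2\delta+2\delta U$. As $\delta\le1/4$, this gives $U\le2\mathcal R+\tau^2J/N\le2\mathcal T$. The first claim follows by Jensen's inequality.

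2. *One direction.* Let $h$ be fixed or determined by the refits, and put $h_t=SG_{N-t}h$. Then $\langle\nu,h\rangle=N^{-1}\sum_t\xi_t(h_t)$. If $\|h_t\|^2\le a_1$ and $\|h_t\|_\infty^2\le a_2$ for constants $a_1,a_2$, orthogonality and (5) give
$$
E\langle\nu,h\rangle^2\le\frac2N(\tau^2a_1+Ua_2). \tag{7}
$$
For fixed $h$, (3) permits $a_1=\|h\|^2$ and $a_2=J\|h\|^2/4$. The right side is then at most $(2\tau^2+J\mathcal T)\|h\|^2/N$, which proves the second claim.

3. *One point.* Since $\nu$ lies in the span of the $z_j$, for almost every $w$ we have $\nu(w)=\langle\nu,h\rangle$ with $h=\sum_ie_i(w)e_i$. For this $h$, the inequality $\{1-(1-s)^{N-t}\}^2\le Ns$ and (4) give $\|h_t\|^2\le N\delta=J/4$. By (3) and (4),
$$
\|h_t\|_\infty^2\le\delta N^2\sum_is_ie_i(w)^2\le J^2/16 .
$$
Hence (7) yields $E\{\nu(w)^2\}\le\tau^2J/(2N)+\mathcal T/4\le\mathcal T$.

   Finally, $\tilde\phi-\phi^{(0)}=\nu-N^{-1}\sum_{t=0}^{N-1}SG_tu_0$. By (3), its second moment at $w$ is at most $2\mathcal T+J\mathcal R/2\le3J\mathcal T$. ∎

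### B.3 What the refits capture

Write $u_0=b+p$, where $b=Ef-\phi_0$. The term $p$ has mean zero and covariance $\Sigma/J$, and it is independent of $S$. The next bound is the source of the improvement.

**Proposition B.2 (Directional variance).** For every fixed $h\in\mathbb L_2$,
$$
E\langle Fp,h\rangle^2\le\left(\frac{\|\Sigma\|_{\rm op}}J\wedge\frac{4d^2}{J^2}\right)\|h\|^2 .
$$

*Proof.*

1. *Reduction to a new direction.* By independence, $E\langle Fp,h\rangle^2=J^{-1}E\langle Fh,\Sigma Fh\rangle$. Since $F$ is a contraction, the first bound follows. For the second, assume $d<\infty$ and let $z$ be an independent copy of $z_1$. Then $E(z\otimes z)=\Sigma/(2d^2)$, so
$$
E\langle Fp,h\rangle^2=\frac{2d^2}JE\langle z,Fh\rangle^2 .
$$

2. *Adding the new direction.* Put $S_+=S+N^{-1}z\otimes z$ and $A_+=I-S_+$. The spectrum of $S_+$ lies in $[0,1/2]$. Telescoping gives
$$
A^t=A_+^t+\frac1N\sum_{l=0}^{t-1}A^{t-1-l}(z\otimes z)A_+^l .
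$$
Also $|\langle z,A^jz\rangle|\le1/4$ for every $j$. Pairing with $z$ and averaging over $t$,
$$
|\langle z,Fh\rangle|\le\frac54\cdot\frac1N\sum_{l=0}^{N-1}|\langle z,A_+^lh\rangle| .
$$

3. *Exchangeability.* The operator $A_+$ is symmetric in the independent and identically distributed functions $z_1,\dots,z_J,z$. Therefore
$$
E\langle z,A_+^lh\rangle^2=\frac N{J+1}E\langle A_+^lh,S_+A_+^lh\rangle .
$$
By Jensen's inequality and $\sum_{l\ge0}s(1-s)^{2l}\le1$,
$$
E\langle z,Fh\rangle^2\le\frac{25}{16(J+1)}\|h\|^2 .
$$
Substituting into step 1 completes the proof. ∎

Set $\tilde b=Fb$ and $\tilde p=Fp+\nu$, so that $\tilde\phi-\phi_0=\tilde b+\tilde p$ by (6). Propositions B.1 and B.2 give, for every fixed $h$,
$$
\|\tilde b\|^2\le\mathcal B\ \text{ almost surely},\qquad E\|\tilde p\|^2\le6\mathcal T,\qquad E\langle\tilde p,h\rangle^2\le8\mathcal D\|h\|^2. \tag{8}
$$

### B.4 Main argument

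Fix a fold $\ell$, and let $u=\tilde\gamma_\ell-\gamma_0$ and $v=\tilde\alpha_\ell-\alpha_0$. The functions $u$ and $v$ and the observations in $I_\ell$ are mutually independent. The fitted score minus the oracle score $\psi_0+\theta_0$ is
$$
g_\ell(O)=\{m(W,u)-\alpha_0(W)u(W)\}+v(W)\{Y-\gamma_0(W)\}-u(W)v(W).
$$

**Proposition B.3 (Residuals).** For an observation $O$ in $I_\ell$,
$$
E\{g_\ell(O)\mid u,v\}=-\langle u,v\rangle,\qquad E\{g_\ell(O)^2\}\le C\Omega,\qquad E\langle u,v\rangle^2\le C\Lambda .
$$

*Proof.*

1. *Conditional mean.* The first term of $g_\ell$ has mean zero by (1). So does the second, because $v$ lies in the closure of $\Gamma$.

2. *Second moment.* By (1), Assumption 3.1 and Proposition B.1, the first two terms have second moments at most $2\tau_\alpha^2\mathcal T_\gamma$ and $2\bar\sigma^2\mathcal T_\alpha$. Since $|\alpha^{(0)}|\le\bar\alpha'$, Proposition B.1 also gives, almost everywhere,
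$$
E\{v(w)^2\}\le2(\bar\alpha+\bar\alpha')^2+6(J_\alpha\mathcal R_\alpha+\tau_\alpha^2).
$$
By independence, $E\{u(W)^2v(W)^2\}$ is at most this bound times $E\|u\|^2\le2\mathcal T_\gamma$. The claim follows because $\bar\alpha\le\tau_\alpha$.

3. *Inner product.* Expand
$$
\langle u,v\rangle=\langle\tilde b_\gamma,\tilde b_\alpha\rangle+\langle\tilde p_\gamma,\tilde b_\alpha\rangle+\langle\tilde b_\gamma,\tilde p_\alpha\rangle+\langle\tilde p_\gamma,\tilde p_\alpha\rangle .
$$
The first term has square at most $\mathcal B_\gamma\mathcal B_\alpha$. For each other term, condition on one training fold and apply (8) to the other. The second moments are at most $8\mathcal D_\gamma\mathcal B_\alpha$, $8\mathcal B_\gamma\mathcal D_\alpha$ and $48(\mathcal D_\gamma\mathcal T_\alpha\wedge\mathcal T_\gamma\mathcal D_\alpha)$. ∎

*Proof of Theorem 5.1.* Given $(u,v)$, the variables $g_\ell(O_i)$, $i\in I_\ell$, are independent. By Proposition B.3, their average has second moment at most $C(\Omega/n+\Lambda)$. The difference $\hat\theta-\bar\theta$ is the mean of the three fold averages, so the first claim follows by Jensen's inequality.

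Markov's inequality now gives $\operatorname{pr}(n^{1/2}|\hat\theta-\bar\theta|/\sigma>\Delta)\le\epsilon$. Let $\bar F$ be the distribution function of $n^{1/2}(\bar\theta-\theta_0)/\sigma$. Then
$$
\bar F(z-\Delta)-\epsilon\le\operatorname{pr}\{n^{1/2}(\hat\theta-\theta_0)/\sigma\le z\}\le\bar F(z+\Delta)+\epsilon .
$$
As in [1], we finish with the Berry–Esseen bound $\sup_z|\bar F(z)-\Phi(z)|\le0.4748(\kappa/\sigma)^3n^{-1/2}$ of [20] and the Lipschitz constant $(2\pi)^{-1/2}$ of $\Phi$. Centering at $\theta_0^{\lim}$ shifts the statistic by $\Delta_h$ in absolute value. ∎

### B.5 Variance estimation and corollaries

*Proof of Theorem 5.2.* Let $\sigma_n$ be the empirical standard deviation of the $\psi_0(O_i)$. Empirical standard deviation is a seminorm dominated by the empirical root mean square. Hence $E\{(\hat\sigma-\sigma_n)^2\}\le C\Omega$ by Proposition B.3. Also $|\sigma_n-\sigma|\le|\sigma_n^2-\sigma^2|/\sigma$, and $E|\sigma_n^2-\sigma^2|\le\zeta^2n^{-1/2}+\sigma^2/n$. ∎

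*Proof of Corollary 5.1.* Let $n\to\infty$ and then $\epsilon\to0$ in Theorem 5.1. Apply Theorem 5.2 and Slutsky's lemma. ∎

*Proof of Corollary 5.2.* We have $k_\gamma\asymp n^x$ and $k_\alpha\asymp n^y$. By (2), $J_\phi^2\le N$ and $\mathcal B_\phi\lesssim J_\phi^{-1}$. Hence $\mathcal R_\phi,\mathcal T_\phi\lesssim J_\phi^{-1}$ and $\mathcal D_\phi\lesssim J_\phi^{-2}$. It follows that $\Omega\to0$ and
$$
\Lambda^{1/2}\lesssim(k_\gamma k_\alpha)^{-\beta}+\frac{k_\alpha^{-\beta}}{J_\gamma}+\frac{k_\gamma^{-\beta}}{J_\alpha}+\frac1{J_\alpha J_\gamma^{1/2}}. \tag{9}
$$
By (2), the first, second and fourth terms have order $n^{-\rho}$. The third is no larger, because $1-y\ge1-x=\beta x\ge\beta y$. Parts 1 and 2 now follow from Theorems 5.1 and 5.2 and Corollary 5.1.

At $\beta_*$, we have $1-x=2-\sqrt3$ and $1-y=\beta_*$. For large $N$, the tuning in part 3 is thus the tuning for $\beta_*$ with $J_\alpha$ multiplied by $\log N$. The strict inequalities in (2) show that (9) still holds and $\Omega\to0$. When $\beta>\beta_*$, the first three terms of (9) are polynomially smaller than $n^{-1/2}$. The fourth is $O(n^{-1/2}/\log n)$. ∎

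## C Proof of lower bound

We construct nuisances that are sums of components, each of which the learners detect only above a certain training size. The inner products between components alternate in sign along a path. They cancel in everything the analyst can measure accurately, but their sum determines $\theta_0$.

### C.1 A shifted Wishart matrix

Write ${\rm TV}$ for total variation distance and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma C.1.** Let $G$ be the Gram matrix of $p$ independent $\mathcal N(0,I_q/q)$ vectors, where $q\ge2p+6$. If $K$ is a fixed symmetric matrix with zero diagonal, then
$$
{\rm TV}(G+K,G-K)\le q^{1/2}\|K\|_F .
$$

*Proof.* Assume $p\ge2$, since otherwise $K=0$. The density $f$ of $G$ is proportional to $(\det G)^{(q-p-1)/2}\exp(-q\operatorname{tr}G/2)$ on the positive definite cone. Its extension by zero is continuously differentiable. Integrating its directional derivative along a segment, and using $\operatorname{tr}K=0$,
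$$
{\rm TV}(G+K,G-K)\le\int|\partial_Kf|=\frac{q-p-1}2E|\operatorname{tr}(G^{-1}K)| .
$$
Changing the sign of one vector preserves the law of $G$, so distinct entries above the diagonal of $G^{-1}$ are orthogonal. By the inverse Wishart moment formula [21], each has second moment $q^2/\{(q-p)(q-p-1)(q-p-3)\}$. Thus $E[\{\operatorname{tr}(G^{-1}K)\}^2]$ equals this number times $2\|K\|_F^2$. The distance is therefore at most $q\|K\|_F/\{2(q-p-3)\}^{1/2}\le q^{1/2}\|K\|_F$. ∎

### C.2 Construction

Let $L=\log n$, $M=n^3$ and $\vartheta=L^{-6}n^{-\rho}$. The two hypotheses are indexed by $\omega\in\{-1,1\}$.

**The path.** Put $H=\lfloor(x-y)\log_2n\rfloor$. Consider the vertices $v=0,\dots,2H+3$, where edge $j$ joins $j$ and $j+1$. Even vertices belong to $\gamma$ and odd vertices to $\alpha$. Call $0$ and $2H+3$ the end vertices and the others inner. An edge is inner if both its vertices are inner. Assign the sizes
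$$
k_0=k_{2H+3}=n^x,\qquad k_{2i+1}=2^{i-H}n^x,\qquad k_{2i+2}=2^{-i}n^x\qquad(i=0,\dots,H).
$$
There are $O(L)$ vertices, and for every vertex $v$ and edge $j$,
$$
n^y\le k_v\le n^x,\qquad n^{x+y}\le k_jk_{j+1}\le4n^{x+y}. \tag{10}
$$

**Latent vectors.** Let $\mathbb R^r$ be the orthogonal sum of the following spaces:

- a line with unit vector $e_j$, for each edge $j$;
- a space $\mathcal H_j$ of dimension $q_j=\lceil14n/(k_j\wedge k_{j+1})\rceil$, for each inner edge $j$.

Define $c_v\in\mathbb R^r$ as a sum over the edges at $v$. An edge $j$ joining $v$ to $v'$ contributes $\vartheta^{1/2}(k_{v'}/k_v)^{\beta/2}e_j$, multiplied by $(-1)^j\omega$ if $v$ is odd. By (2) and (10),
$$
|c_v|\le2L^{-3}k_v^{-\beta},\qquad c_j^\top c_{j+1}=(-1)^j\omega\vartheta. \tag{11}
$$
Vectors of distinct nonadjacent vertices are orthogonal.

Let $c_\gamma$ and $c_\alpha$ be the sums of $c_v$ over even and odd vertices respectively. The number of edges is odd, so
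$$
c_\gamma^\top c_\alpha=\omega\vartheta. \tag{12}
$$
At an inner vertex the two edges cancel, so
$$
(c_v^\top c_\gamma,\ c_v^\top c_\alpha)=
\begin{cases}(|c_v|^2,\ 0),&v\text{ inner and even},\\ (0,\ |c_v|^2),&v\text{ inner and odd}.\end{cases} \tag{13}
$$
The norms $|c_v|$, $|c_\gamma|$ and $|c_\alpha|$ do not depend on $\omega$.

**Distributions.** Let $\Xi$ be an $M\times r$ matrix of independent standard Gaussians. Given $(\Xi,\omega)$, we define a distribution $P_{\Xi,\omega}$ for one observation. Let $a_\phi\in\mathbb R^M$ be $\Xi c_\phi$ with its coordinates clipped to $[-1/2,1/2]$.

The covariate is $X=(I,s,U)$. The cell $I$ is uniform on $\{1,\dots,M\}$. For $s,t\in\{-1,1\}$,
$$
\operatorname{pr}(s,D=1,Y=t\mid I)=\frac{1+ts\,a_{\gamma,I}}8,\qquad
\operatorname{pr}(s,D=0,Y=0\mid I)=\frac{1+s\,a_{\alpha,I}}4. \tag{14}
$$

The component $U$ is independent of $(I,s,D,Y)$. It is either empty or consists of a type $v$ and a vector in $\mathbb R^M$, which we call a key. Type $v$ has probability $p_v=1/k_v$ if $v$ is inner and $p_v=1/(nL)$ otherwise. These probabilities sum to $o(1)$.

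To draw a key of type $v$, draw a fresh $\mathcal N(0,L^{-4}I/q_j)$ vector in $\mathcal H_j$ for each inner edge $j$ at $v$. Let $g$ be the sum of these vectors, with $g=0$ for an end vertex. The key is
$$
\Xi c_v+\Xi g\,1\{|\Xi g|_\infty\le L^{-5/4}\}. \tag{15}
$$
By symmetry of $g$, its mean given $\Xi$ is exactly $\Xi c_v$.

From (14), $\pi_0=1/(2+s\,a_{\alpha,I})\in[2/5,2/3]$, and
$$
\gamma_0=Ds\,a_{\gamma,I},\qquad \alpha_0=D(2+s\,a_{\alpha,I}),\qquad \theta_0=\frac{a_\gamma^\top a_\alpha}{2M}.
$$

**Learners.** Given $k$ observations, let $Z_v$ be the first key of type $v$ among them, or zero if there is none. Set
$$
\hat a_\phi=\sum_{v\text{ belonging to }\phi,\ k_v\le k}\frac{Z_v}{1-(1-p_v)^k},
$$
with coordinates clipped to $[-1,1]$. The learners $\mathcal A_n$ return $Ds\,\hat a_{\gamma,I}$ and $D(2+s\,\hat a_{\alpha,I})$. They are bounded by $3$ and do not depend on $(\Xi,\omega)$.

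### C.3 Membership and separation

**Proposition C.1.** With probability $1-o(1)$ over $\Xi$, for both values of $\omega$, the distribution $P_{\Xi,\omega}$ belongs to $\mathcal P(\beta,\mathcal A_n)$ and satisfies $\omega\theta_0\ge\vartheta/4$.

*Proof.*

1. *Size of components.* By (11), Gaussian tails and a union bound, with probability $1-o(1)$,
$$
|\Xi c_v|_\infty\le4L^{1/2}|c_v|\le8L^{-5/2}k_v^{-\beta}\quad\text{for all }v .
$$
Work on this event. For large $n$ it implies $a_\phi=\Xi c_\phi$.

2. *The learners do not clip.* An inner vertex with $k_v\le k$ has $1-(1-p_v)^k\ge1-e^{-1}$. By (15), the inner vertices together contribute $O(L^{-1/4})$ to $|\hat a_\phi|_\infty$. An end vertex enters only if $k\ge n^x$, in which case $1-(1-p_v)^k\ge n^{x-1}/(2L)$. Its contribution is at most $16L^{-3/2}n^{1-x-\beta x}=16L^{-3/2}$.

3. *Bias.* Each included term has mean $\Xi c_v$. Hence, for every $k\ge1$ and all large $n$,
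$$
\mathcal B_\phi^{1/2}\le\sum_{v:\,k_v>k}|\Xi c_v|_\infty\le O(L^{-3/2})\,k^{-\beta}\le k^{-\beta}.
$$

4. *Target.* Under the unconditional law of $\Xi$, the variable $(\Xi c_\gamma)^\top(\Xi c_\alpha)/M$ has mean $\omega\vartheta$ by (12). Its variance is at most $2|c_\gamma|^2|c_\alpha|^2/M=o(\vartheta^2)$. Chebyshev's inequality and step 1 complete the proof. ∎

### C.4 Indistinguishability

Let $\bar P_\omega$ be the law of $n$ observations from $P_{\Xi,\omega}$, averaged over $\Xi$.

**Proposition C.2.** ${\rm TV}(\bar P_1,\bar P_{-1})\to0$.

*Proof.*

1. *Removing truncation.* We have $q_j\ge n^{1-x}$ and $\operatorname{pr}(\chi^2_q>2q)\le e^{-q/8}$. Hence all vectors $g$ drawn in the sample satisfy $|g|\le2L^{-2}$ with probability $1-o(1)$. They are independent of $\Xi$. Given such vectors, the probability that some indicator in (15) vanishes is at most $2nM\exp(-L^{3/2}/8)=o(1)$. We may therefore delete the indicators, changing each $\bar P_\omega$ by $o(1)$.

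2. *Conditioning on cells and types.* The cells and types are independent of $\Xi$, and their law does not depend on $\omega$. Let $n_v$ count the keys of type $v$. Consider the event that the cells are distinct, no key has an end type, and $n_v\le2n/k_v$ for all inner $v$. By union bounds and Chebyshev's inequality, its complement has probability at most
$$
n^2/M+2/L+O(Ln^{x-1})=o(1).
$$
Fix cells and types in this event.

3. *Reduction to a Gram matrix.* Each key now equals $\Xi w_i$ for a latent vector $w_i=c_v+g$. Condition on the $w_i$. For each cell, collect the corresponding coordinate of every key and, if the cell was observed, its triple $(s,D,Y)$. These collections make up the remaining data. They are independent across cells because the rows of $\Xi$ are independent.

   Let $\xi$ be one row. By (14), the law of its collection restricted to $\{D=1\}$ is determined by the law of the Gaussian vector $\{(\xi^\top w_i)_i,\xi^\top c_\gamma\}$. Its law restricted to $\{D=0\}$ is determined by that of $\{(\xi^\top w_i)_i,\xi^\top c_\alpha\}$. For an unobserved cell, only $(\xi^\top w_i)_i$ matters. In no case does $c_\gamma^\top c_\alpha$ enter.

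   Each $g$ is orthogonal to $c_\gamma$ and $c_\alpha$, and all keys have inner types. By (13), the products $w_i^\top c_\phi$ are therefore constants that do not depend on $\omega$. The same is true of $|c_\phi|$. Thus the data are generated from the Gram matrix $(w_i^\top w_{i'})$ by a Markov kernel that does not depend on $\omega$. It suffices to compare the two laws of this matrix.

4. *Comparing Gram matrices.* For an inner edge $j$, index a block by the keys of types $j$ and $j+1$. Let $K_j$ have entry one for pairs of different types in this block, and zero elsewhere. By (11), the Gram matrix is a fixed matrix that does not depend on $\omega$, plus
$$
\sum_{j\text{ inner}}L^{-4}\left\{G_j+\omega(-1)^jL^4\vartheta K_j\right\}.
$$
Here the $G_j$ are independent matrices as in Lemma C.1, with $q=q_j$ and $p=n_j+n_{j+1}$, placed in their blocks. Our choice of $q_j$ ensures $q\ge2p+6$. By (10) and (2),
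$$
q_j\|K_j\|_F^2=2q_jn_jn_{j+1}\le\frac{Cn^3}{(k_j\wedge k_{j+1})k_jk_{j+1}}\le Cn^{3-x-2y}=Cn^{2\rho}.
$$
Applying Lemma C.1 to each of the $O(L)$ edges bounds the distance by $O(L\cdot L^4\vartheta n^\rho)=O(1/L)$. This bound is uniform over the cells and types fixed in step 2. ∎

*Proof of Theorem 5.3.* For any estimator $\check\theta$, Proposition C.2 gives
$$
\bar P_1(\check\theta\le0)+\bar P_{-1}(\check\theta>0)\ge1-o(1),
$$
uniformly in $\check\theta$. One of these probabilities is at least $1/2-o(1)$. Discarding the matrices $\Xi$ excluded by Proposition C.1 costs $o(1)$. For the remaining matrices, $P_{\Xi,\omega}$ lies in $\mathcal P(\beta,\mathcal A_n)$, and the corresponding error of sign implies $|\check\theta-\theta_0|\ge\vartheta/4$. Some distribution in the class therefore has this error with probability at least $1/2-o(1)$. ∎
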